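# A Short Proof of Exact Recovery from Non-Decomposable Distance Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown binary sequence of length at most $n$ is to be recovered from its distances to queries fixed in advance. Hu, Li, Woodruff, Zhang and Zhang proved that $n+2$ queries suffice for dynamic time warping (DTW) if the queries may use two characters outside $\{0,1\}$. Their proof determines the structure of optimal matchings through a series of exchange arguments. We replace this analysis with one counting inequality and one explicit alignment, which express every prefix sum of the input in closed form. The proof uses $n+1$ queries of length at most $n$ and extends to $p$-DTW for every finite $p\ge 1$. The same count proves their theorem for edit distance.

## 1 Introduction

We consider the task of identifying a sequence that can be accessed only through a distance oracle. The input $s$ is binary, and only an upper bound $n$ on its length is known. On a query sequence $q$, the oracle reports $d(s,q)$. A strategy is *non-adaptive* if all its queries are chosen before any answer is seen. If such a strategy always recovers $s$, its vector of answers is a lossless embedding of the input.

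For Hamming distance this is the coin-weighing problem [CM66], and each answer is a sum over fixed pairs of positions. Edit distance and DTW are *non-decomposable*: each answer is a minimum over alignments, and the best alignment depends on the unknown input. Hu et al. [HLW+23] introduced the recovery problem for these distances. They showed that binary queries cannot always determine $s$ under DTW. Their main theorem is that, with a constant number of extra query characters, $O(n)$ non-adaptive queries determine $s$ under either distance. This paper gives a short proof of that theorem.

### 1.1 Our Contribution and Results

**Assumptions.** We use the model of [HLW+23]. The bound $n\ge1$ is known, the length $\ell\le n$ of the input is unknown, and answers are exact. An extra character is a new symbol for edit distance, and a real number outside $\{0,1\}$ for DTW.

**Theorem 1.1 (Non-adaptive Exact Recovery).** *For each of the following oracles, there are $n+1$ fixed queries of length at most $n$ whose answers determine every binary input of length at most $n$:*

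1. *edit distance, with one extra character;*
2. *DTW distance, with the two extra characters $\frac14$ and $\frac12$;*
3. *$p$-DTW distance for $1\le p<\infty$, with two extra characters that depend only on $p$.*

This implies Theorem 1.6 of [HLW+23] together with its precise forms, Theorem 5.2 for edit distance and Theorem 6.14 for DTW. The DTW statement is the difficult one, and its new proof, Lemma 5.2 below, is our main contribution. Table 1 compares it with the earlier proofs.

| Proof | Queries | Extra characters | Ingredients |
|---|---|---|---|
| [HLW+23], Theorem 6.14 | $n+2$ | 2 | Two degree lemmas, a shifting argument, decoding by residues, removal of padding |
| [HLW+26], Theorem 4.1 | $2n+2\lfloor n/2\rfloor$ | 1 | Calibration, an identity for alternating queries, localization of a cut, two-bit decoding |
| Theorem 5.1 below | $n+1$ | 2 | One counting inequality, one alignment |

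*Table 1: Non-adaptive exact recovery from DTW with linearly many queries, all of length at most $n$.*

**Optimality.** For queries of length $O(n)$ over a constant-size alphabet, $\Omega(n/\log n)$ queries are necessary [HLW+23, Theorems 5.1 and 6.11]. The bounds above are thus within a logarithmic factor of optimal.

### 1.2 Paper Roadmap

Section 2 fixes notation, and Section 3 explains the idea and its sources. Section 4 treats edit distance. Section 5 treats DTW and $p$-DTW, and depends only on the definitions. Sections 6 and 7 discuss related work and open problems.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. We write $s[t]$ for the $t$-th character of $s$, $s[1,t]$ for its prefix of length $t$, and $c^m$ for $m$ copies of the character $c$. The *prefix sums* of the input are
$$w_t=s[1]+\dots+s[t]\qquad(0\le t\le \ell).$$
Since $s[t]=w_t-w_{t-1}$, it is enough to recover $\ell$ and $w_1,\dots,w_\ell$.

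**Definition 2.1 (Edit Distance).** The edit distance $d_L(x,y)$ is the least number of insertions, deletions and substitutions that turn $x$ into $y$.

We use its standard equivalent form [WF74]. An *alignment* pairs some positions of $x$ with some positions of $y$, one-to-one and in order. It costs one for each unpaired position and one for each pair of unequal characters. Then $d_L(x,y)$ is the least cost of an alignment.

**Definition 2.2 (DTW and $p$-DTW Distances).** An *expansion* of a sequence replaces each character by one or more consecutive copies of it. A *correspondence* between $x$ and $y$ is a pair $(\bar x,\bar y)$ of expansions of equal length. Its *columns* are the pairs $(\bar x[j],\bar y[j])$, and the two characters of a column *face* each other. The distance $d_{\mathrm{DTW}}(x,y)$ is the least value of $\|\bar x-\bar y\|_1$ over all correspondences. The $p$-DTW distance $d_p(x,y)$ is the least value of $\|\bar x-\bar y\|_p$.

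The empty input has no correspondence with a nonempty query. The oracle may report either $0$ or $\infty$ in this case, and our strategy works under both conventions.

## 3 Our Techniques

The DTW queries of [HLW+23] have the form $a^{n-i}b^i$ with $0<b-a<a<b<\frac12$. Their analysis shows that a single matching is optimal for all of these queries at once. It first proves that each query character is matched only once, and then that each 1 of the input is matched only once. It then compares the remaining candidates by shifting edges between zeros.

We keep the form of their queries but take $a=\frac14$ and $b=\frac12$. The final block then costs the same whichever bits it faces. Such blocks of halves appear in other constructions of [HLW+23], and [HLW+26] uses them to isolate a prefix of the input. Two observations give the proof.

**Hiding a 1 costs as much as it saves.** A 1 facing $a$ costs $\frac12$ more than a 0 facing $a$. The block $b^i$ can hide the last $i$ input bits from this surcharge. To reach further it needs one more column per bit, and each column also costs $\frac12$. Hence the answer, suitably normalized, is at least $w_t$ for $t=\ell-i$.

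**The bound is tight unless the prefix is trivial.** If $s[1,t]$ contains a 0, stretching that 0 attains the bound. If it does not, then $w_t=t$, and we need not find an optimal correspondence at all. In both cases $w_t$ is the smaller of $t$ and the normalized answer.

## 4 Recovery with Non-Adaptive Edit Distance Oracle Queries

The queries and the identity in this section are those of [HLW+23, Theorem 5.2 and Lemma 5.3]. Only the proof of the identity differs.

**Theorem 4.1 (Edit Distance with One Extra Character).** *Every binary input of length $\ell\le n$ can be recovered from its edit distances to $n+1$ fixed queries of length at most $n$ that use one extra character.*

**Proof of Theorem 4.1.**

*Query construction.* Let $2$ be the extra character. We query the empty sequence and the sequences $1^t2^{n-t}$ for $t\in[n]$.

**Lemma 4.2.** *For every $t\in[\ell]$, we have $d_L(s,1^t2^{n-t})=n-w_t$.*

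*Proof.* Suppose that an alignment leaves $f$ positions of $s$ unpaired and has $k$ pairs of equal characters. Each of the other $n-k$ query positions costs one, so the total cost is $n-k+f$. The equal pairs are pairs of 1's and are among the first $t$ pairs. Their positions in $s$ are therefore at most $t+f$. Hence $k\le w_t+f$, and the cost is at least $n-w_t$. Pairing position $j$ with position $j$ for all $j\in[\ell]$ gives $f=0$ and $k=w_t$, which attains this bound. $\square$

*Recovery algorithm.* The empty query returns $\ell$, and Lemma 4.2 gives $w_1,\dots,w_\ell$. $\blacksquare$

## 5 Recovery with Non-Adaptive DTW Distance Oracle Queries

### 5.1 Exact Recovery with Two Extra Characters

**Theorem 5.1 (DTW with Two Extra Characters).** *Every binary input of length $\ell\le n$ can be recovered from its DTW distances to $n+1$ fixed queries of length at most $n$ over $\{\frac14,\frac12\}$.*

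**Proof of Theorem 5.1.**

*Query construction.* Let $a=\frac14$ and $b=\frac12$. We query the one-character sequence $b$ and the sequences
$$q^{(i)}=a^{n-i}b^{i}\qquad(0\le i\le n-1).$$

In a correspondence between a nonempty input $s$ and $q^{(i)}$, the query expands to $a^{n-i+e}b^{i+f}$ for some $e,f\ge0$. Let $k$ be the number of columns in which a 1 faces $a$. A bit $x$ costs $\frac14+\frac x2$ against $a$ and $\frac12$ against $b$, so the correspondence costs
$$\frac{n-i+e}{4}+\frac{i+f}{2}+\frac k2 .$$
We therefore normalize the answer to
$$D_i:=2\,d_{\mathrm{DTW}}(s,q^{(i)})-\frac{n+i}{2}=\min\Big(\frac e2+f+k\Big),\tag{1}$$
where the minimum is over all correspondences.

**Lemma 5.2.** *For every $t\in[\ell]$, we have $w_t=\min\{t,\,D_{\ell-t}\}$.*

*Proof.* Let $i=\ell-t$ and consider any correspondence between $s$ and $q^{(i)}$. The $b$'s fill the last $i+f$ columns, and only the last $i+f$ characters of $s$ can appear in these columns. So all but at most $f$ characters of $s[1,t]$ face an $a$. Hence $k\ge w_t-f$, and (1) gives
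$$D_i\ge w_t .$$

If $s[1,t]$ contains no 0, then $w_t=t\le D_i$, as required.

Otherwise, add $n-\ell$ copies of one such 0 and leave the query unexpanded. The stretched prefix has length $t+n-\ell=n-i$, so it faces exactly the block $a^{n-i}$. This correspondence has $e=f=0$ and $k=w_t$. Hence $D_i=w_t\le t$. $\square$

*Recovery algorithm.* The query $b$ returns $\ell/2$ on a nonempty input, since every column costs $\frac12$ and the least possible number of columns is $\ell$. An answer of $0$ or $\infty$ identifies the empty input. Once $\ell$ is known, compute $w_t=\min\{t,D_{\ell-t}\}$ and output $s[t]=w_t-w_{t-1}$ for each $t\in[\ell]$. $\blacksquare$

**Example 5.1.** Let $n=5$ and $s=1101$. The query $b$ returns $2$, so $\ell=4$. The queries $q^{(3)},q^{(2)},q^{(1)},q^{(0)}$ return $3,\frac{11}4,\frac52,\frac{11}4$, which normalize to $2,2,2,3$. Taking minima with $1,2,3,4$ gives the prefix sums $1,2,2,3$, and hence the bits $1,1,0,1$.

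### 5.2 Extension to $p$-DTW

**Theorem 5.3 ($p$-DTW with Two Extra Characters).** *Let $1\le p<\infty$. Theorem 5.1 holds for $p$-DTW, with $\frac14$ replaced by a rational number that depends only on $p$.*

**Proof of Theorem 5.3.** Keep $b=\frac12$. By continuity, we can choose a rational $a\in(0,\frac12)$ so close to $\frac12$ that $\delta:=(1-a)^p-a^p$ satisfies $0<\delta\le b^p$. Use the same queries with this value of $a$.

Since $d_p(s,b)^p=\ell\, b^p$ for nonempty $s$, the query $b$ again gives $\ell$. In the $p$-th power of the cost, a bit $x$ contributes $a^p+\delta x$ against $a$ and $b^p$ against $b$. In place of (1) we set
$$D_i:=\frac{d_p(s,q^{(i)})^p-(n-i)a^p-i\,b^p}{\delta}=\min\Big(\frac{a^p}{\delta}\,e+\frac{b^p}{\delta}\,f+k\Big).$$
The expression being minimized is at least $f+k$, and it equals $k$ when $e=f=0$. These are the only properties of (1) used in Lemma 5.2, so the lemma and the recovery algorithm apply unchanged. $\blacksquare$

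Theorems 4.1, 5.1 and 5.3 together prove Theorem 1.1.

## 6 Related Work

**Recovery from DTW.** The two-run queries and the correspondence that stretches a single 0 come from the proof of Theorem 6.14 in [HLW+23]. The length query $\frac12$ and the suffix of halves come from the adaptive strategy of that paper (Theorem 4.6), and the suffix also appears in its quadratic strategy (Theorem 6.12).

The closest later work is by the same authors [HLW+26], who obtain a linear bound with $\frac12$ as the only extra character. They place a block of halves after an alternating prefix and prove that an optimal correspondence cuts the input where the length of that block dictates. Lemma 5.2 rests on the same principle. Their answers count adjacent equal bits, up to a boundary correction, and a separate family of queries handles the first run of the input. With our constant prefix the answers count 1's directly, and the minimum with $t$ handles the first run. Their theorem uses a smaller alphabet than ours, and we do not reprove it. It does not give the $n+2$ bound of [HLW+23].

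**Recovery from other distances.** Ruth and Lladser [RL21, Theorem 3.1] give a formula for the edit distance to any two-run string, from which Lemma 4.2 also follows. Their proof likewise weighs the cost of moving a cut against the change in a character count. For edit distance with no extra character, [HLW+26] gives $2n+2$ queries of length $2n$. For Hamming and $\ell_p$ distances on binary inputs, $O(n/\log n)$ queries suffice [CM66, FWY19].

## 7 Open Problems

First, a logarithmic gap separates Theorem 1.1 from the lower bound. Each of our prefix queries contributes at most one new bit, whereas an optimal coin-weighing scheme gains $\Theta(\log n)$ bits per query. Can $O(n/\log n)$ non-adaptive DTW queries over a fixed alphabet recover every input?

Second, our queries have at most two runs. With a single extra character, the linear strategy of [HLW+26] uses queries with up to $\Theta(n)$ runs. It would be interesting to know whether a bounded number of runs suffices in that setting.
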